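# The price of a private bit: Anarchy and stability in Bayesian games with submodular welfare and few types

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian valid utility games with $n$ players and correlated types, Fujii (2025a) showed that the worst-case strategy representability gap and price of anarchy are $\Theta(1/\sqrt n)$. The matching example gives each player $n^{\sqrt n}$ types. This paper determines how far the guarantee can be improved when the type spaces are smaller.

For monotone submodular social welfare, arbitrary correlated priors, and at most $m\ge2$ types per player, we prove that the worst-case gap is $(n\cdot\min\{n,m\})^{-1/4}$ up to polylogarithmic factors in $n$. The same rate holds for the price of anarchy of every concept between Bayes–Nash equilibria and strategic-form coarse Bayesian solutions. It also holds for the price of stability of every concept between Bayes–Nash equilibria and strategic-form coarse correlated equilibria. In particular, the rate is $\tilde\Theta(n^{-1/4})$ when each player has one private bit, and $n$ types per player already suffice for $\tilde\Theta(n^{-1/2})$.

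## 1 Introduction

Valid utility games (Vetta, 2002) model resource allocation with diminishing returns. Social welfare is a monotone submodular function of the chosen actions, and each player earns at least their marginal contribution. Under complete information, every coarse correlated equilibrium attains half of the optimal welfare (Roughgarden, 2015a).

Fujii (2025a) extended these games to players whose private types determine their available actions. A new loss then appears, because the optimum can use the whole type profile while a strategy uses only one player's type. The ratio between the welfare of the best strategy profile and the optimum is called the *strategy representability gap* (SR gap). Its worst-case value is $1-1/\mathrm e$ for independent priors and $\Theta(1/\sqrt n)$ for correlated priors. In the correlated case, it determines the order of the price of anarchy (PoA) of all the standard notions of Bayes correlated equilibria. It also determines the price of stability (PoS) when the mediator does not learn the types.

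The example behind the $O(1/\sqrt n)$ bound has $n^{\sqrt n}$ types per player. In applications, a type is often much simpler: a volunteer is available or not, or a device is in one of a few locations. For such games the existing bounds are exponentially far apart. Turning each player–type pair of the example into a player who is present or absent gives a game with two types per player, but the resulting bound on its gap is only $O(\log\log n/\log n)$ in the new number of players. The only known guarantee is still $\Omega(1/\sqrt n)$.

We ask whether small type spaces prevent a polynomial loss and, if they do not, what the correct exponent is.

**Table 1.** Worst-case SR gap and PoA under correlated priors and monotone submodular welfare. The notation $\tilde\Theta$ hides polylogarithmic factors in $n$.

| Types per player | Fujii (2025a) | This paper |
|---|---|---|
| $m=2$ | $\Omega(n^{-1/2})$ | $\tilde\Theta(n^{-1/4})$ |
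| $2\le m\le n$ | $\Omega(n^{-1/2})$ | $\tilde\Theta((nm)^{-1/4})$ |
| $m\ge n$ | $\Omega(n^{-1/2})$, tight if $m\ge n^{\sqrt n}$ | $\tilde\Theta(n^{-1/2})$ |

### 1.1 Our contribution

Our main result gives the exponent for all numbers of players and types.

**Theorem 1.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $n,m\ge2$. Over Bayesian valid utility games with $n$ players, at most $m$ types per player, and an arbitrary prior, the infimum of each quantity below lies between*
$$
\frac{c_1}{(n\min\{n,m\})^{1/4}\log^2 n}
\qquad\text{and}\qquad
\frac{c_2\log^3 n}{(n\min\{n,m\})^{1/4}}.
$$

1. *The SR gap.*
2. *The PoA of any equilibrium concept between Bayes–Nash equilibria and strategic-form coarse Bayesian solutions.*
3. *The PoS of any equilibrium concept between Bayes–Nash equilibria and strategic-form coarse correlated equilibria.*

*The same bounds hold over Bayesian basic utility games.*

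The second item includes communication equilibria and Bayesian solutions.

**The lower bound (Section 3.1).** Call a player–type pair an *agent*, and let $D$ be the number of agents. The proof compares two independent plays of one equilibrium. Informally, suppose that $s$ agents each contribute one unit to the optimum, while the equilibrium has welfare $s/g$. Submodularity gives two restrictions. The two plays can share only about $s/g$ of these agents, and they can share any at all with probability only about $s/g^3$. Yet they share at least $s^2/D$ on average. Hence $g^4=O(D)$.

**The upper bound (Section 3.2).** The example nearly meets both restrictions. Its main ingredient is a submodular function on pairs of orthogonal vectors in $\mathbb F_2^d$. This function lets about $2^d$ agents, each with about $2^d$ actions, share a resource of total value only $O(d^22^d)$, while their optimal actions each keep marginal value one. We join many copies of it by a method of Balcan and Harvey (2018).

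**Task assignment (Section 3.3).** The example above uses a general submodular function. We also show that two types per player can force an SR gap of $O(n^{-1/20})$ when each available player picks one task and welfare counts the distinct tasks picked.

**Remark 1.2.** We do not determine the logarithmic factors in Theorem 1.1. For task assignment with two types, the exponent remains between $1/20$ and $1/4$. Our examples have correlated priors, so they do not affect the known bounds for independent priors.

### 1.2 Related work

The closest work is Fujii (2025a), from which we take the model, the SR gap, and its relation to the PoA and PoS. That paper's example already hides one good action among many redundant ones, and its lower bound already compares the optimum with a small set of actions for each type. We use both ideas. To our knowledge, the dependence on the number of types has not been studied before.

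Forges (1993) classified the extensions of correlated equilibrium to Bayesian games. Welfare guarantees through smoothness were developed for Bayesian games by Roughgarden (2015b), Syrgkanis (2012), and Fujii (2025b). The constant SR gap for independent priors rests on the correlation gap (Agrawal et al., 2012), which has also been studied under restricted independence (Ramachandra, 2026). Grimsman et al. (2022) study valid utility games with a different information constraint, on which other players' actions can be observed.

Our examples borrow from two combinatorial constructions. Balcan and Harvey (2018) build matroids in which every member of an expanding family of sets has low rank. Lemma 3.6 adapts their formula and truncation to a submodular base function.

Ruzsa and Szemerédi (1978) construct fairly dense graphs that decompose into large induced matchings. Such graphs motivated Lemma 3.4, which plays their role with only a polylogarithmic loss by using a general submodular function. The task assignment example is a direct application of the coding construction of Alon, Moitra, and Sudakov (2012, Section 2.2). All the facts we need about these constructions are proved below.

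## 2 Preliminaries

### 2.1 Bayesian games with submodular social welfare

Each player $i\in[n]$ has a finite type set $\Theta_i$, and the type profile $\theta$ is drawn from a prior $\rho$. An *agent* is a pair $p=(i,\theta_i)$. Let $P$ be the set of agents, and let $D=|P|=\sum_i|\Theta_i|$.

Each agent $p$ has a finite nonempty action set $A_p$. These sets are disjoint, and their union is $E$. We write $A^\theta=\prod_iA_{(i,\theta_i)}$ and identify an action profile with the set of its actions. A strategy $s_i$ chooses an action $s_i(\theta_i)\in A_{(i,\theta_i)}$ for each type.

Social welfare is a monotone submodular function $f\colon2^E\to\mathbb R_{\ge0}$. We write $f(Y\mid X)=f(X\cup Y)-f(X)$ and omit braces around singletons. The game is a *Bayesian valid utility game* if the utilities satisfy
$$
\sum_iv_i(a)\le f(a)\qquad\text{and}\qquad v_i(a)\ge f(a_i\mid a_{-i})
$$
for all $a$ and $i$. It is *basic* if the second inequality is always an equality. For every $f$, the utilities $v_i(a)=f(a_i\mid a_{-i})$ define a basic game, since submodularity implies the first inequality.

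Define
$$
\mathsf{OPT}=\mathbb E_\theta\Big[\max_{a\in A^\theta}f(a)\Big],
\qquad
\mathsf{STR}=\max_s\mathbb E_\theta\big[f(s(\theta))\big].
$$
The SR gap is $\mathsf{STR}/\mathsf{OPT}$, where we assume $\mathsf{OPT}>0$. It does not depend on the utilities.

### 2.2 Equilibrium concepts in Bayesian games

Suppose that a mediator draws $a\in A^\theta$ from a distribution that may depend on $\theta$. This rule is a *strategic-form coarse Bayesian solution* (SFCBS) if
$$
\mathbb E[v_i(a)]\ge\mathbb E\big[v_i(s_i(\theta_i),a_{-i})\big]
\quad\text{for every player $i$ and strategy $s_i$.}
$$

An SFCBS is a *strategic-form coarse correlated equilibrium* (SFCCE) if $a=s(\theta)$ for a random strategy profile $s$ independent of $\theta$. It is a *Bayes–Nash equilibrium* if, in addition, the strategies in $s$ are mutually independent. All the concepts considered by Fujii (2025a) contain the Bayes–Nash equilibria and are contained in the SFCBSs.

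The PoA and PoS of a concept are the infimum and supremum of $\mathbb E[f(a)]/\mathsf{OPT}$ over its equilibria.

In a basic game, a unilateral change of strategy changes the deviator's expected utility and the expected welfare by the same amount. Therefore a strategy profile attaining $\mathsf{STR}$ is a Bayes–Nash equilibrium of the basic game.

### 2.3 Submodular functions

For monotone submodular $f$, the marginal value $f(Y\mid X)$ is nonincreasing in $X$ and subadditive in $Y$. By analogy with conditional mutual information, define
$$
I(X;X'\mid C)=f(X\mid C)-f(X\mid C\cup X')\ge0.
$$
We use two standard facts.

**Lemma 2.1.** *Let $f$ be monotone and submodular, and let $C\subseteq E$.*

*(i) For every agent $p$ and integer $t\ge1$, there is $B\subseteq A_p$ with $|B|\le t$ such that $f(e\mid C\cup B)\le f(B\mid C)/t$ for all $e\in A_p$.*

*(ii) For all $B,X,X'\subseteq E$, we have $f(B\mid C)\le I(X;X'\mid C)+f(B\mid X)+f(B\mid X')$.*

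*Proof.* For (i), start from $C$ and add an element of $A_p$ of largest marginal value $t$ times, allowing repetitions. Each of the $t$ gains is at least the final marginal value of any $e\in A_p$.

For (ii), let $\varphi=f(\cdot\mid C)$, which is monotone and submodular. Then
$$
\varphi(X)+f(B\mid X)+\varphi(X')+f(B\mid X')
\ge\varphi(X\cup B)+\varphi(X'\cup B)
\ge\varphi(X\cup X')+\varphi(B).
$$
The claim follows because $I(X;X'\mid C)=\varphi(X)+\varphi(X')-\varphi(X\cup X')$. ∎

## 3 Strategy representability gap

### 3.1 Lower bound

We prove the guarantee for every SFCBS, so that it also applies to the PoA.

**Theorem 3.1.** *Let $L=\log_2D+3$ and $\alpha=\min\{\sqrt n+2,\ 258\,D^{1/4}L^2\}$. In any Bayesian valid utility game, every SFCBS has expected welfare at least $\mathsf{OPT}/(2\alpha)$. The SR gap is also at least $1/(2\alpha)$.*

The bound of order $1/\sqrt n$ is due to Fujii (2025a), and we include a short proof for completeness. The new part is the bound in terms of $D$.

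We begin with some notation. Assume for now that $f(\emptyset)=0$. A *system* is a jointly distributed random triple $(T,X,o)$, where $T\subseteq P$, $X\subseteq E$, and $o$ assigns an action $o_p\in A_p$ to each $p\in T$. For $Y\subseteq T$, write $o(Y)=\{o_p:p\in Y\}$. In the application, $T$ is the set of realized agents, $X$ is the equilibrium outcome, and $o$ is an optimal action profile.

For a system, define
$$
\rho_p=\Pr(p\in T),\qquad
\kappa_p=\max_{e\in A_p}\mathbb E\big[\mathbf 1\{p\in T\}f(e\mid X)\big],\qquad
W=\mathbb E[f(X)],\qquad K=\sum_p\kappa_p.
$$
We call $V=W+K$ the *cost* of the system. By subadditivity, every fixed $B\subseteq A_p$ satisfies
$$
\mathbb E\big[\mathbf 1\{p\in T\}f(B\mid X)\big]\le|B|\,\kappa_p. \tag{1}
$$

The main step treats systems in which the number of agents is nearly constant and each agent contributes at least one unit.

**Lemma 3.2.** *Let $s\ge1$. Suppose that a system always satisfies $s\le|T|\le2s$ and $f(o(Y))\ge|Y|$ for all $Y\subseteq T$. Then $s\le32\,D^{1/4}V$.*

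*Proof.* Choose an agent $p$ with $\rho_p>0$. It has an action $e$ with $f(e)\ge1$. Since $f(e)\le f(X)+f(e\mid X)$, we get $V\ge\rho_p>0$.

Put $g=s/V$ and suppose that $g>32D^{1/4}$. Let $t=\lfloor g/8\rfloor$. Then $V\le s/32$ and $g/16\le t\le g/8$. Let $(T',X',o')$ be an independent copy of the system.

*Step 1: two plays share few typical agents.* Define
$$
G=\begin{cases}
\{p\in T\cap T': f(o'_p\mid X)\le1/2\}&\text{if }f(X)\le32V,\\
\emptyset&\text{otherwise.}
\end{cases}
$$
In the first case, $|G|\le f(o'(G))\le f(X)+|G|/2$. Thus we always have
$$
|G|\le64V. \tag{2}
$$

Let $\beta_p=\Pr(p\notin G\mid p\in T\cap T')$, with $\beta_p=0$ if $\rho_p=0$. If $\rho_p>0$, independence of the copies gives
$$
\mathbb E[f(o'_p\mid X)\mid p\in T\cap T']\le\kappa_p/\rho_p.
$$
By Markov's inequality,
$$
\rho_p\beta_p\le\Pr\big(p\in T,\ f(X)>32V\big)+2\kappa_p.
$$
We sum over $p$, using $|T|\le2s$ and $\Pr(f(X)>32V)\le1/32$, to obtain
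$$
\sum_p\rho_p\beta_p\le\frac{2s}{32}+2V\le\frac s8.
$$

Let $P^*$ be the set of agents with $\beta_p\le1/2$ and $\rho_p\ge s/(8D)$. The sum of $\rho_p$ is at most $s/4$ over agents that fail the first condition, and at most $s/8$ over those that fail the second. Since $\sum_p\rho_p\ge s$, it follows that
$$
\sum_{p\in P^*}\rho_p\ge\frac{5s}8,
\qquad
\Pr(p\in G)\ge\frac{\rho_p^2}2\quad\text{for }p\in P^*. \tag{3}
$$

*Step 2: removing common information.* Choose a deterministic set $C\subseteq E$ minimizing
$$
\Psi(C)=f(C)/t+\mathbb E[f(X\mid C)].
$$
Comparison with the empty set gives $f(C)\le tW$. For every realization of $X'$, the inequality $\Psi(C\cup X')\ge\Psi(C)$ gives
$$
\mathbb E_X[I(X;X'\mid C)]\le f(X'\mid C)/t\le f(X')/t.
$$
Consequently,
$$
\mathbb E[I(X;X'\mid C)]\le V/t. \tag{4}
$$

*Step 3: bounding the remaining marginal values.* For each $p$, take $B_p$ from Lemma 2.1(i) with this $C$ and $t$, and let $\delta_p=f(B_p\mid C)/t$. For $p\in P^*$, let $\lambda_p=s/(8D\rho_p)$, which is at most one.

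Apply Lemma 2.1(ii) to $B_p$, multiply by $\lambda_p$, and sum over $p\in G\cap P^*$. By (2),
$$
\sum_{p\in G\cap P^*}\lambda_pt\delta_p
\le64V\cdot I(X;X'\mid C)
+\sum_{p\in T\cap T'\cap P^*}\lambda_p\big(f(B_p\mid X)+f(B_p\mid X')\big).
$$
Taking expectations and using (1), (3), (4), and independence of the copies, we get
$$
\frac t2\sum_{p\in P^*}\lambda_p\rho_p^2\delta_p
\le\frac{64V^2}t+2t\sum_{p\in P^*}\lambda_p\rho_p\kappa_p.
$$
Since $\lambda_p\rho_p=s/(8D)$, this yields
$$
\sum_{p\in P^*}\rho_p\delta_p
\le\frac{1024\,DV^2}{st^2}+4K
\le\frac{2^{18}Ds}{g^4}+4K
\le\frac s4+4K. \tag{5}
$$

*Step 4: bounding the optimum.* Let $Z=C\cup X\cup\bigcup_{p\in T\cap P^*}B_p$. Every $p\in T\cap P^*$ satisfies $f(o_p\mid Z)\le\delta_p$. Hence
$$
|T\cap P^*|\le f(o(T\cap P^*))
\le f(C)+f(X)+\sum_{p\in T\cap P^*}\big(f(B_p\mid X)+\delta_p\big).
$$
Taking expectations and applying (1), (3), and (5), we obtain
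$$
\frac{5s}8\le tW+W+tK+\frac s4+4K\le(t+4)V+\frac s4\le\frac s2.
$$
This is a contradiction. ∎

*Proof of Theorem 3.1.* Consider an SFCBS with outcome $a$ and expected welfare $\mathsf{SW}$. Form a system by letting $T=\{(i,\theta_i):i\in[n]\}$, letting $X=a$, and letting $o$ be an optimal action profile for $\theta$.

Let $s_i(\theta_i)$ be an action attaining $\kappa_{(i,\theta_i)}$. Validity, the equilibrium condition, and submodularity give
$$
\mathsf{SW}\ge\sum_i\mathbb E[v_i(a)]
\ge\sum_i\mathbb E\big[f(s_i(\theta_i)\mid a_{-i})\big]
\ge\sum_i\mathbb E\big[f(s_i(\theta_i)\mid X)\big]=K.
$$
Subtracting $b=f(\emptyset)$ from $f$ leaves all marginal values unchanged and gives a system of cost $V\le2\mathsf{SW}-b$. We will prove that the normalized function satisfies
$$
\mathbb E[f(o(T))]\le\alpha V. \tag{6}
$$
Since $\alpha\ge1$, this implies $\mathsf{OPT}\le b+\alpha(2\mathsf{SW}-b)\le2\alpha\,\mathsf{SW}$. The claim about the SR gap then follows by applying this bound to an optimal strategy profile of the basic game.

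*The bound in terms of $n$.* Take $B_p$ from Lemma 2.1(i) with $C=\emptyset$ and $t=\lceil\sqrt n\rceil$. From $f(B_p)\le f(X)+f(B_p\mid X)$ and (1), we have $\sum_p\rho_pf(B_p)\le nW+tK$. As in Step 4,
$$
\mathbb E[f(o(T))]\le W+tK+\frac{nW+tK}t\le(\sqrt n+2)V.
$$

*The bound in terms of $D$.* Fix an order on $P$. For $p\in T$, let $w_p$ be the marginal value of $o_p$ with respect to the actions of $o$ that precede it. Then
$$
\sum_{p\in T}w_p=f(o(T)),\qquad
f(o(Y))\ge\sum_{p\in Y}w_p\quad\text{for all }Y\subseteq T.
$$
Let $\mu_p=\max_{e\in A_p}f(e)$, and note that $\rho_p\mu_p\le W+\kappa_p\le V$. Call $p\in T$ *significant* if
$$
w_p>\max\Big\{\frac{f(o(T))}{2D},\ \frac{\mu_p}D\Big\}.
$$
The expected total weight of the other agents in $T$ is at most $\frac12\mathbb E[f(o(T))]+V$.

For $j\in\mathbb Z$, let $T_j$ be the set of significant agents with $2^j\le w_p<2^{j+1}$. Since $w_p\le f(o(T))$, at most $L$ of these sets are nonempty in any realization. Since $w_p\le\mu_p$, each fixed agent can belong to $T_j$ for at most $L$ values of $j$ across all realizations.

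For integers $0\le\ell\le\log_2D$, let $\mathcal E_{j\ell}$ be the event $2^\ell\le|T_j|<2^{\ell+1}$, and put
$$
V_{j\ell}=\mathbb E\big[\mathbf 1_{\mathcal E_{j\ell}}f(X)\big]
+\sum_p\max_{e\in A_p}\mathbb E\big[\mathbf 1_{\mathcal E_{j\ell}}\mathbf 1\{p\in T_j\}f(e\mid X)\big].
$$
Each realization lies in at most $L$ of these events. Each agent $p$ contributes to at most $L^2$ of the numbers $V_{j\ell}$, and contributes at most $\kappa_p$ to each. Therefore
$$
\sum_{j,\ell}V_{j\ell}\le LW+L^2K\le L^2V.
$$

When $\Pr(\mathcal E_{j\ell})>0$, condition on $\mathcal E_{j\ell}$ and consider the system $(T_j,X,o|_{T_j})$ with the function $2^{-j}f$. It satisfies the hypotheses of Lemma 3.2 with $s=2^\ell$, and its cost is $V_{j\ell}/(2^j\Pr(\mathcal E_{j\ell}))$. Thus
$$
\mathbb E\Big[\mathbf 1_{\mathcal E_{j\ell}}\sum_{p\in T_j}w_p\Big]
\le4\cdot2^{j+\ell}\Pr(\mathcal E_{j\ell})\le128\,D^{1/4}V_{j\ell}.
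$$
Summing over $j$ and $\ell$ gives
$$
\tfrac12\mathbb E[f(o(T))]\le V+128D^{1/4}L^2V,
$$
which proves (6). ∎

### 3.2 Upper bound

The next theorem shows that Theorem 3.1 is tight up to logarithmic factors.

**Theorem 3.3.** *For all $n,m\ge2$, there is a Bayesian basic utility game with $n$ players and at most $m$ types per player whose SR gap is $O\big((n\min\{n,m\})^{-1/4}\log^3n\big)$.*

Fix an integer $d\ge2$, and set
$$
q=2^d,\qquad R=2qd^2,\qquad\Lambda=3d+22,\qquad r=3\Lambda R.
$$
We first construct a small welfare function, then a sparse arrangement of copies of it, and finally the welfare function of the game.

Let
$$
Q=\{(x,z)\in\mathbb F_2^d\times\mathbb F_2^d:\langle x,z\rangle=0\}.
$$
The pair $(x,z)$ will be the action by which agent $z$ guesses that a hidden label equals $x$. If the label is $x$, the active agents are those in $x^\perp$. Their correct and incorrect guesses form the sets
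$$
O_x=\{(x,z):z\in x^\perp\},\qquad
F_x=\{(x',z)\in Q:z\in x^\perp,\ x'\ne x\}.
$$
Note that $|O_x|\ge q/2$.

**Lemma 3.4.** *There is a monotone submodular function $h\colon2^Q\to[0,R]$ with $h(\emptyset)=0$ such that $h(Y\mid F_x)=|Y|$ for every $x\in\mathbb F_2^d$ and $Y\subseteq O_x$.*

*Proof.* For $S\subseteq Q$, let $\operatorname{sp}(S)$ be the span of the second components of its elements. Define
$$
c(S)=\big|\{(x,z)\in S:x\perp\operatorname{sp}(S)\}\big|,
\qquad
h(S)=c(S)+2q\sum_{j=0}^{\dim\operatorname{sp}(S)-1}(d-j).
$$
The pairs counted by $c(S)$ lie in $\operatorname{sp}(S)^\perp\times\operatorname{sp}(S)$, which has exactly $q$ elements. Hence $c(S)\le q$ and $h(S)\le q+qd(d+1)\le R$.

Let $e=(x,z)\in Q\setminus S$ and $j=\dim\operatorname{sp}(S)$. If $z\in\operatorname{sp}(S)$, then
$$
h(e\mid S)=\mathbf 1\{x\perp\operatorname{sp}(S)\}. \tag{7}
$$
If $z\notin\operatorname{sp}(S)$, then $j<d$. In this case, since $\langle x,z\rangle=0$,
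$$
h(e\mid S)=2q(d-j)+\mathbf 1\{x\perp\operatorname{sp}(S)\}
-\big|\{(x',z')\in S:x'\perp\operatorname{sp}(S),\ \langle x',z\rangle=1\}\big|. \tag{8}
$$
The subtracted count is at most $c(S)\le q$. Both expressions are therefore nonnegative, so $h$ is monotone.

For submodularity, let $S\subseteq S'$ and $e\notin S'$. We check that $h(e\mid S')\le h(e\mid S)$ in three cases.

- If $z\in\operatorname{sp}(S)$, then (7) applies to both sets, and the indicator can only decrease.
- If $z\notin\operatorname{sp}(S)$ and the two spans are equal, then (8) applies to both sets, and the subtracted count can only increase.
- If $z\notin\operatorname{sp}(S)$ and the spans differ, then $\dim\operatorname{sp}(S')\ge j+1$. Whichever formula applies to $S'$, we have
$$
h(e\mid S')\le2q(d-j-1)+1\le2q(d-j)-q\le h(e\mid S).
$$

Finally, every $z\in x^\perp$ is orthogonal to some $x'\ne x$, because $|z^\perp|\ge q/2\ge2$. Thus $\operatorname{sp}(F_x\cup Y)=x^\perp$ for all $Y\subseteq O_x$. By (7), the elements of $Y$ each add exactly one when inserted successively into $F_x$. ∎

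Next, call the elements of $[q]\times[q^2]$ *sites*, and call the first coordinate of a site its *column*. The set of *scenarios* is $\mathcal S=\mathbb F_2^d\times[q^2]$.

Choose a permutation $\sigma_{x,i}$ of $[q^2]$ for each $x\in\mathbb F_2^d$ and $i\in[q]$. The scenario $\omega=(x,y)$ has label $x(\omega)=x$ and uses the sites
$$
M_\omega=\{(i,\sigma_{x,i}(y)):i\in[q]\}.
$$
Each scenario uses one site in every column. Each site is used by exactly one scenario of every label.

For $J\subseteq\mathcal S$, let $\deg_J(u)$ be the number of scenarios in $J$ that use site $u$. Define
$$
\operatorname{ex}(J)=\sum_u\max\{\deg_J(u)-1,0\}.
$$

**Lemma 3.5.** *The permutations can be chosen so that $\operatorname{ex}(J)\le\Lambda|J|$ whenever $|J|\le2q$.*

*Proof.* Choose them independently and uniformly at random. Fix $J$ of size $t\in[1,2q]$, and reveal the $qt$ sites of its scenarios one at a time. Then $\operatorname{ex}(J)$ is the number of steps that repeat an earlier site.

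Given the past, the next site is uniform over at least $q^2-t\ge q^2/2$ sites of its column. Fewer than $t$ of these have appeared before, so the step is a repetition with probability at most $4/q$. Since $\Lambda\ge22>8\mathrm e$,
$$
\Pr(\operatorname{ex}(J)\ge\Lambda t)
\le\binom{qt}{\Lambda t}\Big(\frac4q\Big)^{\Lambda t}
\le\Big(\frac{4\mathrm e}\Lambda\Big)^{\Lambda t}\le2^{-\Lambda t}.
$$
There are at most $q^{3t}=2^{3dt}$ sets of size $t$. The total failure probability is at most $\sum_{t\ge1}2^{-22t}<1$. ∎

Fix such permutations, and place a copy of $Q$ at each site. The ground set is $\bar Q=([q]\times[q^2])\times Q$. For each scenario, let
$$
\bar O_\omega=M_\omega\times O_{x(\omega)},\qquad
\bar F_\omega=M_\omega\times F_{x(\omega)}.
$$
Following Balcan and Harvey (2018), we now lower the value of every $\bar F_\omega$ while keeping every $\bar O_\omega$ valuable.

**Lemma 3.6.** *There is a monotone submodular function $f\colon2^{\bar Q}\to\mathbb R_{\ge0}$ such that every scenario $\omega$ satisfies*
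$$
f(\bar O_\omega)=q^2/2,\qquad
f(\bar F_\omega\cup Y)\le r+|Y|\quad\text{for all }Y\subseteq\bar O_\omega.
$$

*Proof.* For $S\subseteq\bar Q$, let $S_u\subseteq Q$ be its part at site $u$, and put $H(S)=\sum_uh(S_u)$. Write $\bar F_J=\bigcup_{\omega\in J}\bar F_\omega$. Define
$$
\Gamma(S,J)=H(S\cup\bar F_J)+\sum_{\omega\in J}\big(r-H(\bar F_\omega)\big),
\qquad
f(S)=\min\Big\{\frac{q^2}2,\ \min_{|J|\le q}\Gamma(S,J)\Big\}.
$$

Separating the sites gives $\Gamma(S,J)=r|J|+\sum_u\gamma_u$, where
$$
\gamma_u=h\big((S\cup\bar F_J)_u\big)-\sum_{\omega\in J:\,u\in M_\omega}h(F_{x(\omega)})
\ \ge\ -R\max\{\deg_J(u)-1,0\}. \tag{9}
$$
The inequality holds because the first term is nonnegative and at least any one of the subtracted terms, each of which is at most $R$. By Lemma 3.5,
$$
\Gamma(S,J)\ge r|J|-R\operatorname{ex}(J)\ge2\Lambda R|J|
\qquad\text{if }|J|\le2q. \tag{10}
$$
Thus $f$ is nonnegative. It is monotone because each $\Gamma(\cdot,J)$ is.

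*Submodularity.* Since $H$ is monotone and submodular,
$$
\Gamma(S,J)+\Gamma(S',J')\ge\Gamma(S\cup S',J\cup J')+\Gamma(S\cap S',J\cap J'). \tag{11}
$$
We must show that $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. If $f(S)$ or $f(S')$ equals the cap $q^2/2$, this follows from monotonicity.

Otherwise, let $J$ and $J'$ attain the two minima. The last term of (11) is at least $f(S\cap S')$. If $|J\cup J'|\le q$, the preceding term is at least $f(S\cup S')$ by definition. If $q<|J\cup J'|\le2q$, then (10) bounds that term below by $2\Lambda Rq\ge q^2/2\ge f(S\cup S')$.

*Incorrect guesses.* Taking $J=\{\omega\}$ and applying Lemma 3.4 at each site gives
$$
f(\bar F_\omega\cup Y)\le r+H(Y\mid\bar F_\omega)=r+|Y|.
$$

*Correct guesses.* Let $S=\bar O_\omega$, $x=x(\omega)$, and $|J|\le q$. Call a site of $M_\omega$ *private* if no scenario of $J\setminus\{\omega\}$ uses it. If $J=\emptyset$, all $q$ sites are private. Otherwise, at most $\operatorname{ex}(J\cup\{\omega\})\le2\Lambda|J|$ of them are not private.

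At a private site, the right-hand side of (9) is zero. Moreover, $\gamma_u$ equals $h(O_x\mid F_x)$ if $\omega\in J$, and $h(O_x)$ if $\omega\notin J$. Both values are at least $q/2$, by Lemma 3.4 and submodularity. Adding these contributions to the estimate in (10), we get
$$
\Gamma(\bar O_\omega,J)\ge2\Lambda R|J|+\frac q2\big(q-2\Lambda|J|\big)\ge\frac{q^2}2.
$$
Hence $f(\bar O_\omega)=q^2/2$. ∎

*Proof of Theorem 3.3.* If $n\min\{n,m\}<1024$, the claim is trivial for a large enough implied constant. Otherwise, let $q=2^d\ge4$ be the largest power of two with $4q^4\le n\min\{n,m\}$.

*Agents.* Create an agent $(u,z)$ for every site $u$ and every $z\in\mathbb F_2^d$, with action set $\{(u,(x,z)):x\in z^\perp\}$. These $q^4$ action sets partition $\bar Q$. Draw a scenario $\omega$ uniformly at random. The agent $(u,z)$ is *active* if $u\in M_\omega$ and $z\perp x(\omega)$.

*Players.* Split the $q^2$ sites of each column into $\lceil q^2/(m-1)\rceil$ blocks of size at most $m-1$. Create a player for each block and each $z\in\mathbb F_2^d$. This player's types are the agents $(u,z)$ with $u$ in the block, together with one idle type.

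A scenario uses one site per column, so at most one of a player's agents is active. The player's type is that agent if it exists, and is idle otherwise. This defines the prior. Each player has at most $m$ types, and the number of players is
$$
q^2\Big\lceil\frac{q^2}{m-1}\Big\rceil\le q^2+\frac{2q^4}m\le n.
$$
Add players who are always idle until there are $n$. Each idle type has one dummy action. Social welfare is the function $f$ of Lemma 3.6, extended to ignore dummy actions, and utilities are marginal contributions.

*Welfare.* In scenario $\omega$, the active agents can together choose exactly $\bar O_\omega$. Hence $\mathsf{OPT}=q^2/2$.

Now fix any strategy profile. In scenario $\omega$, every chosen non-dummy action lies in $\bar F_\omega\cup\bar O_\omega$. Let $Y_\omega$ be the set of those in $\bar O_\omega$, so that the welfare is at most $r+|Y_\omega|$.

The fixed action $(u,(x,z))$ of an agent belongs to $\bar O_\omega$ for exactly one scenario, namely the one with label $x$ that uses $u$. There are $q^4$ such agents and $q^3$ scenarios, so $\mathbb E|Y_\omega|=q$. Therefore
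$$
\frac{\mathsf{STR}}{\mathsf{OPT}}\le\frac{r+q}{q^2/2}=\frac{12d^2(3d+22)+2}q.
$$
Since $q=\Theta((n\min\{n,m\})^{1/4})$ and $d=O(\log n)$, the theorem follows. ∎

The prior in this game is supported on at most $n^{3/2}$ type profiles, and each type has at most $\sqrt n$ actions. When $m=2$, the only private information of a player is whether they participate.

### 3.3 Task assignment with two types

A polynomial loss also occurs in the volunteer application of Fujii (2025a, Appendix B.2). Each player is either idle or available. An available player chooses one task from a fixed list, and social welfare is the number of distinct tasks chosen. Formally, each player has their own copy of every task on their list, so that the action sets are disjoint.

**Proposition 3.7.** *For every $n$, there is such a game with $n$ players and correlated availability whose SR gap is at most $4n^{-1/20}$.*

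*Proof.* We use the coordinate-swapping construction of Alon, Moitra, and Sudakov (2012). Let $g=2^k$ be the largest power of two with $g^{20}\le n$. We may assume $k\ge1$, since otherwise the bound exceeds one.

There is a linear code $\mathcal C\subseteq\mathbb F_2^{8k}$ of size $g$ whose nonzero words have weight at least $2k$. Indeed, a random linear map $\mathbb F_2^k\to\mathbb F_2^{8k}$ sends a given nonzero vector to a word of smaller weight with probability at most $2^{8k(H_2(1/4)-1)}<2^{-k}$, where $H_2$ is the binary entropy function. A union bound gives the code.

Tasks and scenarios are both words in $\{0,1,2\}^{8k}$. Consider the $6^{8k}$ ordered pairs $(x,y)$ of words that differ in every coordinate. A codeword $c$ acts on these pairs by exchanging the coordinates of $x$ and $y$ on the support of $c$. Each orbit has $g$ pairs, with distinct first components and distinct second components.

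Create one player for each orbit, whose task list consists of its second components. There are $6^{8k}/g\le g^{20}$ such players, and the remaining players are always idle. Draw a uniform scenario $x$. A player is available if their orbit contains a pair $(x,y)$, and we then call $y$ their *correct* task. Every scenario has $2^{8k}$ available players with distinct correct tasks, so $\mathsf{OPT}=2^{8k}$.

Fix a strategy profile. Each player's choice is correct in exactly one scenario. The expected number of correct choices is therefore $6^{8k}/(g\,3^{8k})=2^{8k}/g$.

An incorrect task chosen in scenario $x$ agrees with $x$ exactly on the support of a nonzero codeword. There are at most $(g-1)2^{8k-2k}\le2^{8k}/g$ such tasks. Hence the SR gap is at most $2/g\le4n^{-1/20}$. ∎

## 4 Price of anarchy and stability

We finish by transferring the bounds to the equilibrium concepts, using the relations between the SR gap and equilibria observed by Fujii (2025a).

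*Proof of Theorem 1.1.* If $m\le n$, then $D\le nm\le n^2$, so the parameter in Theorem 3.1 satisfies $\alpha=O((nm)^{1/4}\log^2n)$. If $m>n$, we use $\alpha\le\sqrt n+2$. In both cases, the SR gap and the welfare ratio of every SFCBS are at least the claimed lower bound. Every concept in the theorem consists of SFCBSs, and it is nonempty because a finite game has a Bayes–Nash equilibrium. This proves the lower bound for all three items.

For the upper bound, take the game of Theorem 3.3, which is basic and hence valid. That theorem gives item 1. Every SFCCE is a mixture of strategy profiles drawn independently of the types, so its welfare is at most $\mathsf{STR}$. This gives item 3. In particular, every Bayes–Nash equilibrium has welfare at most $\mathsf{STR}$, and every concept in item 2 contains these equilibria. This gives item 2. ∎

The same argument applies to Proposition 3.7. In that task assignment game, the PoA and PoS of the concepts in Theorem 1.1 are at most $4n^{-1/20}$ under any valid utilities, including equal sharing of each task's value.
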